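# A Short Proof of the Constant Approximation for Parallel Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Imaging with speedup two is a labeling problem that comes from MRI reconstruction. Each vertex receives two integer labels, the assignment cost is a least squares fit with nonnegative coefficients, and the separation cost is the truncated linear metric. Nguyen and Tardos proved that the local optima of their graph cut algorithm are 9-approximate, and that a $(9+\epsilon)$-approximation can be found in polynomial time. We give a simpler, self-contained proof, with 8 in place of both constants. The running time is polynomial in the number of labels and the length of the rational input.

The idea is to treat "keep the current label" as one more point of the plane, priced at the vertex's share of the current cost. A local move then becomes a problem with the linear metric, and the guarantee follows by summing one identity over all positions of a window.

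## 1 Introduction

A parallel MRI scanner saves time by recording superpositions of several strips of an image. Raj, Singh and Zabih [10] formulated the recovery of the image as a labeling problem, and Nguyen and Tardos [7] found a constant factor approximation for the case of two strips. This paper gives a simpler proof of their main theorem.

**The Metric Labeling Problem.** In Metric Labeling [4] we choose a label for each vertex of a weighted graph. Each vertex pays an assignment cost for its label, and each edge pays its weight times the distance between the labels of its ends. For images, a common distance is the truncated linear metric $\min(M,|x-x'|)$, which limits the price of a sharp boundary.

**The Parallel Imaging Problem.** We are given a graph $G=(V,E)$, weights $w_{uv}\ge 0$, and positive integers $L$ and $M$. A vertex stands for two superposed pixels, so a labeling is a map $f:V\to P=\{1,\dots,L\}^2$. Receiver $j$ has coefficients $h_{jv},h'_{jv}\ge0$ and an observation $o_j(v)$ at each vertex $v$. Put

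$$A_v(x,y)=\sum_j\big(h_{jv}x+h'_{jv}y-o_j(v)\big)^2,$$

$$d\big((x,y),(x',y')\big)=\min(M,|x-x'|)+\min(M,|y-y'|).$$

The goal is to minimize $Q(f)=A(f)+S(f)$, where

$$A(f)=\sum_{v\in V}A_v(f(v)),\qquad S(f)=\sum_{uv\in E}w_{uv}\,d(f(u),f(v)).$$

We write $f^*$ for an optimal labeling. We prove that every local optimum of the algorithm of [7], with rectangles of side $M$, costs at most $8Q(f^*)$. We also prove that a labeling within this bound can be found in polynomial time.

**Note.** As in [7], the two strips have the same graph and weights. In statements about running time the data are rational, and "polynomial" means polynomial in $L$ and the input length.

**Related works.** Boykov, Veksler and Zabih [1] introduced local search with expansion moves. For one label per vertex and the truncated linear metric, Gupta and Tardos [2] obtained a 4-approximation using interval moves, and Kumar, Veksler and Torr [6] improved the local search guarantee to $2+\sqrt2$. The extension to pairs in [7] is the closest work, and contains the only earlier proof of the theorem that we know.

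We borrow several ideas. Copying the optimum inside a window and averaging over windows is the scheme of [2]. Rectangular moves and the reversal of one coordinate come from [7]. Section 3 is essentially the linear metric construction of [3, 7], written as in the reduction of quadratic binary optimization to cuts [9]. Using a lowest label to mean "keep the current label" is standard in range expansion [6, 8], and so is transferring pairwise costs to vertices in graph cut constructions [5].

The simplification comes from the price and the position that we give to the extra label. The proof in [7] builds a second network for local moves, with an auxiliary node for each edge, and bounds its error. It then sorts edges by their position relative to a rectangle, cancels common terms, and estimates the error under a random partition. In our move the edge term is a fixed norm that does not depend on the current labeling. So one network suffices, the current labeling enters the sum over windows only through its total cost, and what remains is an inequality about a single function on $\mathbb Z^2$. The same sum gives the running time.

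**Organization.** Section 2 normalizes the costs. Section 3 solves the problem with the linear metric. Section 4 defines our move, proves the guarantee, and checks that it applies to the moves of [7].

## 2 Pairs of Labels

Replace the second coordinate $y$ of every label by $L+1-y$. This preserves $d$ and changes the sign of the mixed term of $A_v$. From now on, therefore,

$$A_v(x,y)=a_v(x)+b_v(y)-c_v\,xy,\qquad c_v\ge0, \tag{1}$$

where $c_v=2\sum_j h_{jv}h'_{jv}$. We use only (1) and the fact that $A_v\ge0$.

Let $\|\cdot\|$ be the $\ell_1$ norm on $\mathbb Z^2$, and write $0$ for the origin. The definition of $d$ gives

$$\min(M,\|a-b\|)\;\le\; d(a,b)\;\le\;\min(2M,\|a-b\|). \tag{2}$$

## 3 The Linear Metric with One Extra Label

**Theorem 1.** *Let $R=\{p,\dots,p'\}\times\{q,\dots,q'\}$ with $p,q\ge1$. For each vertex $v$, let $B_v$ be a function on $R\cup\{0\}$ that has the form (1) on $R$ and any value at $0$. Then*

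$$\sum_{v\in V} B_v(g(v))+\sum_{uv\in E}w_{uv}\|g(u)-g(v)\| \tag{3}$$

*can be minimized over $g:V\to R\cup\{0\}$ by one minimum cut computation on $(p'+q')|V|+2$ nodes.*

*Proof.* Setting $a_v(0)=B_v(0)$ and $b_v(0)=0$ extends the form (1) to the origin. Write $g(v)=(x_v,y_v)$ in unary, with bits $X_{vi}=[x_v\ge i]$ for $1\le i\le p'$ and $Y_{vj}=[y_v\ge j]$ for $1\le j\le q'$. The bits encode a point of $R\cup\{0\}$ exactly when both sequences are nonincreasing and $X_{v1}=X_{vp}=Y_{v1}=Y_{vq}$. All these conditions can be written as inequalities $\xi\le\eta$ between two bits.

A function of $x_v$ alone, or of $y_v$ alone, is affine in the bits. The other terms of (3) are nonnegative multiples of

$$-x_vy_v=\sum_{i,j}X_{vi}(1-Y_{vj})-q'x_v,$$

$$|x_u-x_v|=\sum_i\big(X_{ui}(1-X_{vi})+X_{vi}(1-X_{ui})\big),$$

and the analogous expression for $|y_u-y_v|$. Add two constant bits $s=1$ and $t=0$, so that $\xi=\xi(1-t)$ and $-\xi=s(1-\xi)-1$. Then (3) is a constant plus a sum of terms $\gamma\,\xi(1-\eta)$ with $\gamma\ge0$.

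Take the bits as nodes, and let the source side of a cut be the bits equal to 1. Add an arc $\xi\to\eta$ of capacity $\gamma$ for each such term, and one of infinite capacity for each condition $\xi\le\eta$. The finite $(s,t)$-cuts correspond to the maps $g$, and their capacities equal (3) up to the constant. □

## 4 An 8-Approximation by Local Search

### The local move

Let $f$ be the current labeling. The *price* of a vertex is its assignment cost plus half the cost of its edges:

$$\pi_v=A_v(f(v))+\frac12\sum_{u:\,uv\in E}w_{uv}\,d(f(u),f(v)).$$

Thus $\sum_v\pi_v=Q(f)$.

Our *window* is the square $W=\{M+1,\dots,2M\}^2$. It is placed so that its points are at distance more than $2M$ from the origin. Let $Z$ be the set of shifts $z\in\mathbb Z^2$ for which the rectangle $R_z=(z+W)\cap P$ is nonempty. Then $|Z|=(L+M-1)^2\le L^2M^2$.

For $z\in Z$, a *$z$-move* is a map $g:V\to(R_z-z)\cup\{0\}$. It produces a labeling $f^g$, in which $v$ *stays* at $f(v)$ if $g(v)=0$ and otherwise *moves* to $z+g(v)$. We charge it

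$$F_z(g)=\sum_{v\text{ stays}}\pi_v+\sum_{v\text{ moves}}A_v(z+g(v))+\sum_{uv\in E}w_{uv}\|g(u)-g(v)\|.$$

Translation preserves the form (1), so Theorem 1 minimizes $F_z$.

**Lemma 2.** *Every $z$-move $g$ satisfies $Q(f^g)\le F_z(g)$.*

*Proof.* Both sides contain the assignment costs of $f^g$, so we compare the charges to an edge $uv$, per unit of weight. If both ends stay, their prices contribute exactly $d(f(u),f(v))$. If both move, the charge is $\|f^g(u)-f^g(v)\|$. If only $v$ moves, the charge is at least $\|g(v)\|>2M$. By (2), the charge is always at least $d(f^g(u),f^g(v))$. □

### The algorithm and its analysis

Our *step at $z$* finds a minimizer $g$ of $F_z$ and proposes the labeling $f'=f^g$. By Lemma 2,

$$Q(f')\le\min_g F_z(g). \tag{4}$$

This is the only property of the step that we use. A *round* tries every $z\in Z$ and adopts the cheapest proposal if it improves on $f$. If no proposal does, $f$ is a *local optimum* and the algorithm stops.

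For the analysis, define $\varphi:\mathbb Z^2\to\mathbb Z^2$ by $\varphi(a)=a$ for $a\in W$ and $\varphi(a)=0$ otherwise.

**Lemma 3.** *For all labels $a,b$,*

$$T(a,b):=\sum_{z\in\mathbb Z^2}\|\varphi(a-z)-\varphi(b-z)\|\;\le\;8M^2\,d(a,b).$$

*Proof.* The function $\varphi$ is nonzero at $M^2$ points, and its norm is at most $4M$. Hence $T(a,b)\le 2\cdot M^2\cdot4M=8M^3$.

If $\|a-b\|=1$, then $T(a,b)$ is the total variation of $\varphi$ along all rows, or along all columns. Only $M$ of these lines meet $W$. On each of them, each of the two coordinates of $\varphi$ rises from 0 to at most $2M$ and falls back to 0. So $T(a,b)\le M\cdot2\cdot4M=8M^2$. Since $T$ satisfies the triangle inequality, $T(a,b)\le8M^2\|a-b\|$ for all $a,b$.

Together these give $T(a,b)\le8M^2\min(M,\|a-b\|)$, and (2) finishes the proof. □

**Theorem 4.** *For any step satisfying (4), every local optimum $f$ has $Q(f)\le8Q(f^*)$. For rational data, a labeling within this bound is reached from any start in polynomially many rounds. With our step, this is a polynomial time 8-approximation.*

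*Proof.* Let $f$ be any labeling and put $\Delta=Q(f)-8Q(f^*)$. For $z\in Z$ consider the $z$-move $g_z(v)=\varphi(f^*(v)-z)$. Since the prices sum to $Q(f)$,

$$F_z(g_z)-Q(f)=\sum_{v:\,f^*(v)\in z+W}\big(A_v(f^*(v))-\pi_v\big)+\sum_{uv\in E}w_{uv}\|g_z(u)-g_z(v)\|.$$

Sum this over $z\in Z$. Each label lies in exactly $M^2$ of the squares $z+W$, so Lemma 3 gives

$$\sum_{z\in Z}\big(F_z(g_z)-Q(f)\big)\;\le\;M^2\big(A(f^*)-Q(f)+8S(f^*)\big)\;\le\;-M^2\Delta.$$

Suppose $\Delta>0$. As $|Z|\le L^2M^2$, some $z$ has $F_z(g_z)\le Q(f)-\Delta/L^2$. By (4), the step at $z$ lowers the cost by at least $\Delta/L^2$. In particular, $f$ is not a local optimum.

It also follows that, while $\Delta$ is positive, a round replaces it by at most $(1-1/L^2)\Delta$. Clear denominators so that all costs are integers, and let $f_0$ be the initial labeling. After at most $\lceil L^2\ln(1+Q(f_0))\rceil$ rounds we have $\Delta<1$, and hence $\Delta\le0$.

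For the running time we may assume $M\le L$, since replacing a larger $M$ by $L$ does not change $d$. A round then takes fewer than $4L^2$ minimum cuts, each on $O(L|V|)$ nodes. □

### The moves of Nguyen and Tardos

The approximation algorithm is now complete. The theorem in [7] also concerns the local optima of the particular algorithm given there, so we check that its step satisfies (4).

That algorithm, with its parameter $D$ equal to $M$, uses the cells of all shifted $M\times M$ partitions of $P$. These cells are exactly our rectangles $R_z$. For $R_z=I\times J$, it proposes the labeling given by a minimum cut in the following network.

Each vertex has a switch node and two chains of nodes, indexed by $I$ and $J$. In a finite cut, a vertex that stays has none of these nodes on the source side. A vertex that moves to the $i$-th element of $I$ and the $j$-th element of $J$ has its switch there, together with the first $i$ and the first $j$ nodes of its two chains. (Indexing the reversed chain as in [7] gives $j-1$ in place of $j$, which does not affect the bounds below.) The capacities within a vertex are chosen to charge the assignment cost of its resulting label, up to an additive constant.

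For an edge $uv$, corresponding chain nodes of $u$ and $v$ are joined with capacity $w_{uv}$. An auxiliary node is joined to each of the two switches with capacity $2Mw_{uv}$, and to the source with capacity $w_{uv}\,d(f(u),f(v))$.

**Corollary 5** (Theorem 4 of [7], with 8 in place of $9$ and $9+\epsilon$). *Every local optimum $f$ of the algorithm of [7] with $D=M$ has $Q(f)\le8Q(f^*)$. For rational data, taking the best of its moves in each round reaches this bound in polynomial time.*

*Proof.* Let $\Phi(g)$ be the least capacity of a cut that encodes the $z$-move $g$, minus the additive constants. With its auxiliary node on the cheaper side, an edge $uv$ contributes the following, per unit of weight:

- $d(f(u),f(v))$ if both ends stay;
- $\|g(u)-g(v)\|$ if both ends move;
- between $2M$ and $2M+i+j$ if only $v$ moves, with $i,j$ as above.

In the last case $2M+i+j\le\|g(v)\|$, because $I\times J\subseteq z+W$. So in every case the contribution is at least $d(f^g(u),f^g(v))$, by (2), and at most the charge to this edge in $F_z$. Hence $Q(f^g)\le\Phi(g)\le F_z(g)$. A minimum cut minimizes $\Phi$, so (4) holds and Theorem 4 applies. □

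## References

1. Y. Boykov, O. Veksler and R. Zabih: *Fast approximate energy minimization via graph cuts.* IEEE Trans. PAMI 23, 2001.
2. A. Gupta and É. Tardos: *A constant factor approximation algorithm for a class of classification problems.* Proc. STOC 2000.
3. H. Ishikawa and D. Geiger: *Segmentation by grouping junctions.* Proc. CVPR 1998.
4. J. Kleinberg and É. Tardos: *Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields.* J. ACM 49(5), 2002.
5. V. Kolmogorov and R. Zabih: *What energy functions can be minimized via graph cuts?* IEEE Trans. PAMI 26, 2004.
6. M. P. Kumar, O. Veksler and P. H. S. Torr: *Improved moves for truncated convex models.* JMLR 12, 31–67, 2011.
7. T. Nguyen and É. Tardos: *Parallel Imaging Problem.* Proc. ESA 2008.
8. P. Pansari and M. P. Kumar: *Truncated max-of-convex models.* arXiv:1512.07815.
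9. J.-C. Picard and H. D. Ratliff: *Minimum cuts and related problems.* Networks 5, 1975.
10. A. Raj, G. Singh and R. Zabih: *MRF's for MRI's: Bayesian reconstruction of MR images via graph cuts.* Proc. CVPR 2006.
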